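\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theor}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rque}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{The price of an unknown design for the averaged R\'ev\'esz estimator of a regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'ev\'esz's recursive regression estimator is known to reach the optimal rate where the design density exceeds a threshold. Mokkadem, Pelletier and Slaoui (2009) proved that, after averaging, a positive density is enough. We determine how much further one can go with nonrandom stepsizes, bandwidths and weights. For Gaussian errors and a H\"older ball of known order $s\le 1$, we divide the maximal pointwise risk by the minimax risk for a known design, and take the supremum over all designs. The smallest value of this ratio for an averaged R\'ev\'esz estimator is asymptotically $\ln n/\ln\ln n$, with constant one. The lower bound holds for all bounded kernels and all bandwidths chosen independently of the design, even if the stepsizes and weights depend on it. It is attained by explicit sequences that do not depend on the sample size. For the Nadaraya-Watson estimator with a nonnegative kernel and a nonrandom bandwidth, the best ratio has order $n^{1/3}$. Finally, for twice differentiable regression functions and a fixed design with positive density $f$, an integral test decides how close to $f(x)^{-4/5}$ the constant in the rate $n^{-4/5}$ can be made for small $f(x)$.
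\end{abstract}

\noindent{\bf Key words and phrases:}\\
Regression estimation; Stochastic approximation; Averaging; Design adaptation; Lower bound.

\section{Introduction}

Stochastic approximation was first applied to the estimation of a whole regression function by R\'ev\'esz (1973, 1977). Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\ldots$ be independent and identically distributed pairs of real random variables, and set $r(x)=\bE(Y|X=x)$. We call the law $\mu$ of $X$ the design. Given a kernel $K$, bandwidths $(h_k)$ and stepsizes $(\gamma_k)$, R\'ev\'esz's algorithm reads
\begin{equation}\label{rev}
r_k(x)=r_{k-1}(x)+\gamma_kh_k^{-1}K\left(\frac{x-X_k}{h_k}\right)\big(Y_k-r_{k-1}(x)\big).
\end{equation}
Mokkadem, Pelletier and Slaoui (2009) proved that, for smooth distributions, $r_n(x)$ converges at the rate $n^{2/5}$ if the density $f$ of $X$ is large enough at $x$. Following Ruppert (1988) and Polyak (1990), they then introduced the averaged estimator
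\begin{equation}\label{av}
\bar r_n(x)=\frac{\sum_{k=1}^nq_kr_k(x)}{\sum_{k=1}^nq_k},
\end{equation}
and obtained the same rate under the condition $f(x)>0$.

This leaves two questions open. The first is what can be achieved with no assumption at all on the design. The second concerns the constant. The limiting variance of $\bar r_n(x)$ is proportional to $1/f(x)$, as for the estimator of Nadaraya (1964) and Watson (1964), whereas a bandwidth chosen with knowledge of $f$ gives the order $f(x)^{-4/5}$. Both questions ask whether sequences fixed in advance can adapt to the design.

Consistency without a density is known for recursive estimators (see Gy\"orfi and Walk (1997), Walk (2001), and Gy\"orfi et al. (2002)), but the later rate results that we know of assume a regular design (see, for instance, Amiri, Crambes and Thiam (2014) and Slaoui (2015)). Adaptation to irregular designs has been obtained by letting the data determine the amount of smoothing (see Guerre (2000), Ga\"{\i}ffas (2005), Kpotufe (2011), Schmidt-Hieber and Zamolodtchikov (2024) and, for data streams, Kpotufe and Orabona (2013)). The known limitations of online methods concern constant factors (Hall and Patil (1994)), memory (Quan and Lin (2022)), or the stepsizes and weights of gradient methods (Ge et al. (2019), Kornowski and Shamir (2026), Shen and Li (2026)). To our knowledge, neither question has been answered for (\ref{av}).\\

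The first purpose of this paper is to answer the first question exactly, for Gaussian errors and a H\"older ball of known order $s\le1$. The \emph{price} of an estimator is the supremum, over all designs, of the ratio of its maximal risk at $x$ to the minimax risk for that design. We prove that the smallest price of an averaged R\'ev\'esz estimator with nonrandom tuning is
\[
(1+o(1))\,\frac{\ln n}{\ln\ln n}.
\]
By contrast, the smallest price of a Nadaraya-Watson estimator with nonnegative kernel and nonrandom bandwidth has order $n^{1/3}$. Mokkadem et al. (2009) found that (\ref{av}) improves on the Nadaraya-Watson estimator by a constant factor in the variance. For our criterion, the improvement is a power of $n$.

The reason is that (\ref{rev}) forgets its past at a speed proportional to the mass of the current window. Suppose that we run it with wide windows, then with narrower and narrower ones, and only then record its value. Where data are abundant, the narrow windows erase what the wide ones wrote. Where data are scarce, they stay empty and change nothing. Averaging over nested sweeps of this kind produces a suitable local bandwidth, although none is ever selected. The lower bound comes from the fact that each observation is seen through a single kernel, and by Bessel's inequality a single kernel cannot serve many scales.

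The second purpose is to answer the second question, for twice differentiable regression functions and a fixed design with positive density. For a nondecreasing function $\ell$, we show that the factor $1/f(x)$ can be replaced by $[\ell(1/f(x))/f(x)]^{4/5}$ if and only if $\int^\infty du/(u\ell(u))<\infty$.\\

Three ingredients have precedents. Averaging the responses of one near neighbour per block of data is the idea of the recursive estimator of Devroye and Wise (1980). Sharing time equally between dyadic scales, at a logarithmic cost, is the idea of the restart sequence of Luby, Sinclair and Zuckerman (1993), which our schedule resembles. Summing, over orthogonal directions, the information left in a compressed observation is familiar in distributed estimation (see Barnes, Han and \"Ozg\"ur (2020)).

The results are stated in Section 2. Section 3 deduces them from four lemmas, which are proved in Section 4.

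\section{Assumptions and main results}

We begin with the class of sequences used in both of our constructions.

\begin{defi}
Let $(c_J)_{J\ge0}$ be nondecreasing with $c_0\ge1$. For $0\le i\le J$, let $n_{J,i}$ be a positive integer and let $h_{J,i}>0$. The associated \emph{nested tuning} is as follows.
\begin{itemize}
\item The observations are cut into consecutive blocks $m=1,2,\ldots$ Block $m$ belongs to epoch $J=\lfloor\log_2m\rfloor$.
\item If $2^v$ is the largest power of two dividing $m$, then block $m$ consists of stages of levels $v,v-1,\ldots,0$, in this order.
\item A stage of level $i$ in epoch $J$ contains $n_{J,i}$ observations. For each of them, $h_k=h_{J,i}$ and $\gamma_k=h_k/(c_JK(0))$.
\item We set $r_0=0$, $q_k=1$ if $k$ is the last index of a block, and $q_k=0$ otherwise.
\end{itemize}
\end{defi}
The successive levels are thus $0\,|\,1,0\,|\,0\,|\,2,1,0\,|\,0\,|\,1,0\,|\,0\,|\,3,2,1,0\,|\ldots$, and $\bar r_n$ is defined once the first block is complete. It is computed recursively by storing two numbers for each $x$.

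Throughout, $x\in\mathbb R$, $L>0$ and $\sigma>0$ are fixed, and
\[
Y=r(X)+\sigma\varepsilon,
\]
where $\varepsilon$ is standard normal and independent of $X$. For $s\in\,]0,1]$, $\cH_s$ is the set of functions such that $|r|\le L$ and $|r(u)-r(v)|\le L|u-v|^s$ for all $u,v$. The set $\cH_2$ consists of the $C^2$ functions with $|r|,|r'|,|r''|\le L$. We write
\[
R_s(\hat r_n,\mu)=\sup_{r\in\cH_s}\bE\big(\hat r_n(x)-r(x)\big)^2 .
\]
Our lower bounds hold under (A1), and our constructions under (A2).
\begin{description}
\item(A1) For each $n$, $\bar r_n$ is given by (\ref{rev}) and (\ref{av}), where $K$ may be replaced at step $k$ by any bounded measurable function $K_k$. The numbers $r_0(x),\gamma_k,q_k$ are real, $\sum_{k\le n}q_k\ne0$, and $h_k>0$. All these objects are nonrandom and do not depend on $r$, but they may depend on $n$. The numbers $r_0(x),\gamma_k,q_k$ may depend on $\mu$; the bandwidths and kernels may not.
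\item(A2) $K$ is even, continuous, nonnegative and zero outside $[-1,1]$. Its integral is one, and it is maximal at $0$.
\end{description}

\begin{rque}
Assumption (A1) allows signed kernels and signed weights, and requires no regularity of the sequences. It does not cover a tuning computed from the data.
\end{rque}

\subsection{Arbitrary designs}

Here $s\in\,]0,1]$. Let $R_n^*(\mu)$ be the infimum of $R_s(\hat r_n,\mu)$ over all estimators based on $n$ observations, including those that use $\mu$. Set
\[
\Delta(\hat r_n)=\sup_\mu\frac{R_s(\hat r_n,\mu)}{R_n^*(\mu)},\qquad \Lambda_n=\frac{\ln n}{\ln\ln n},
\]
where $\mu$ ranges over all probability measures on $\mathbb R$.

\begin{theor}[Lower bound on the price]\label{T1}
Let (A1) hold.
\begin{enumerate}
\item We have $\liminf_{n\to\infty}\Delta(\bar r_n)/\Lambda_n\ge1$. This remains true if the supremum defining $\Delta$ is restricted to designs with a bounded, positive, infinitely differentiable density.
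\item There is an absolutely continuous design $\mu$, independent of $n$, such that
\[
\limsup_{n\to\infty}\frac{R_s(\bar r_n,\mu)}{\Lambda_nR_n^*(\mu)}\ge1 .
\]
\end{enumerate}
\end{theor}

\begin{theor}[A tuning with the smallest price]\label{T2}
Let (A2) hold, and use the nested tuning with
\[
c_J=\lceil\ln(J+2)\rceil^2,\qquad h_{J,i}=\left(\frac{2^{i-J}}{c_J^2}\right)^{1/(2s)},\qquad
n_{J,i}=\begin{cases}2^i&\text{if }0<i<J,\\ 2^ic_J^2&\text{if }i\in\{0,J\}.\end{cases}
\]
Then $\lim_{n\to\infty}\Delta(\bar r_n)/\Lambda_n=1$.
\end{theor}

This tuning depends only on $s$ and $K$, and its stepsizes and bandwidths tend to zero. To illustrate, suppose that $\mu([x-\varrho,x+\varrho])$ is at least of order $\varrho^\beta$ for small $\varrho$, with $\beta\ge0$. By Lemma \ref{L1} below, the risk is then $O(\Lambda_nn^{-2s/(2s+\beta)})$. So one tuning handles atoms, poles of the density, zeros of the density and singular designs. The next theorem shows that the classical choices do not have this property.

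\begin{theor}[Price of the classical choices]\label{T3} $ $
\begin{enumerate}
\item For a measurable function $\kappa:\mathbb R\to[0,\infty[$, let $\tilde r_n(x)=\sum_{j\le n}\kappa(X_j)Y_j/\sum_{j\le n}\kappa(X_j)$, with $0/0=0$. There is $C>0$ such that, for all large $n$,
\[
C^{-1}n^{1/3}\le\inf_\kappa\Delta(\tilde r_n)\le Cn^{1/3}.
\]
\item Let (A1) hold with kernels vanishing outside $[-1,1]$, and with $h_k\le C_0k^{-a}$ for some fixed $a,C_0>0$. Then $\liminf_{n\to\infty}n^{-2as/(1+2as)}\Delta(\bar r_n)>0$.
\end{enumerate}
\end{theor}

For compactly supported kernels, Part 2 applies to all the regularly varying bandwidths allowed in Mokkadem et al. (2009).

\subsection{Designs with a positive density}

We now keep the design fixed as $n\to\infty$. Let $\mathcal D$ be the set of designs having a density $f$ that is differentiable at $x$ and satisfies $0<f(x)\le1$. Given a nondecreasing function $\ell:[1,\infty[\,\to[1,\infty[$, consider the following property: there is $C_*>0$ such that, for all $\mu\in\mathcal D$,
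\begin{equation}\label{prof}
\limsup_{n\to\infty}n^{4/5}R_2(\bar r_n,\mu)\le C_*\left(1+\frac{|f'(x)|}{f(x)}\right)^2\left(\frac{\ell(1/f(x))}{f(x)}\right)^{4/5}.
\end{equation}
The factor involving $f'/f$ accounts for the usual design bias of local averages.

\begin{theor}[Dependence on the density]\label{T4} $ $
\begin{enumerate}
\item If $\int_1^\infty du/(u\ell(u))=\infty$, then no sequence of estimators satisfying (A1) has property (\ref{prof}).
\item If $\int_1^\infty du/(u\ell(u))<\infty$ and (A2) holds, then (\ref{prof}) holds for a nested tuning that depends only on $\ell$ and $K$.
\end{enumerate}
\end{theor}

Thus, for small $f=f(x)$, the factor $1/f$ can be lowered to $f^{-4/5}[\ln(1/f)]^{4/5+\delta}$ for any $\delta>0$, but not for $\delta=0$.

\section{Outlines of the proofs}

We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $C$ for positive constants that do not depend on $n$, $r$ or $\mu$. Set
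\[
D(u)=|u-x|^s,\qquad F(\varrho)=\mu([x-\varrho,x+\varrho]).
\]
For $s\le1$ we have $|D(u)-D(v)|\le|u-v|^s$. If $|r|\le L$, and if $W_1,\ldots,W_n$ are nonnegative functions of $X_1,\ldots,X_n$ with sum at most one, then
\begin{equation}\label{triv}
\bE\Big[\Big(\sum_jW_jY_j-r(x)\Big)^2\,\Big|\,X_1,\ldots,X_n\Big]\le4L^2+\sigma^2 .
\end{equation}
This applies to $\tilde r_n$ and, for a nested tuning under (A2), to $r_n$ and $\bar r_n$.

\begin{lemma}[Minimax risk for a known design]\label{L1}
Let $s\in\,]0,1]$.
\begin{enumerate}
\item If $0<\varrho\le1$, then $\displaystyle\frac1{R_n^*(\mu)}\le\frac{nF(\varrho)}{\sigma^2}+\frac{\pi^2}{L^2\varrho^{2s}}$.
\item If $\varrho\ge0$ and $0<p\le F(\varrho)$, then $\displaystyle R_n^*(\mu)\le L^2\varrho^{2s}+\frac{\sigma^2}{np}+\frac{3\sigma^2+L^2}{(np)^2}$.
\end{enumerate}
\end{lemma}

\subsection{Lower bounds for $\bar r_n$}

Under (A1), set $\kappa_j(u)=h_j^{-1}K_j((x-u)/h_j)$. For a finite measure $\nu$ and a bounded function $\psi$, define
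\[
\cI_\nu(\psi)=\sum_{j=1}^n\frac{\langle\kappa_j,\psi\rangle_\nu^2}{\|\kappa_j\|_\nu^2},
\]
where products and norms are those of $L^2(\nu)$, and $0/0=0$. Note that $\cI_{t\nu}=t\,\cI_\nu$ for $t>0$, and that $\cI_\nu$ involves neither the stepsizes nor the weights.

\begin{lemma}[Information retained by the kernels]\label{L2}
Let (A1) hold, and let $s\in\,]0,1]\cup\{2\}$.
\begin{enumerate}
\item If $\psi(x)=1$, $\theta>0$ and $\theta\psi\in\cH_s$, then $1/R_s(\bar r_n,\mu)\le\theta^{-2}+\cI_\mu(\psi)/\sigma^2$.
\item If the $\psi_i$ are nonzero and orthogonal in $L^2(\nu)$, then $\sum_i\cI_\nu(\psi_i)/\|\psi_i\|_\nu^2\le n$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Unfavourable designs]\label{L3}
Let (A1) hold, let $s\in\,]0,1]$, and let $\epsilon\in\,]0,1/3[$. For every large enough $n$ there is a measure $\chi_n$, with a $C^\infty$ density and mass at most $n^{-\epsilon/2}$, carried by $\{1/n\le D\le n^{-\epsilon/2}\}$, with the following property. If $\mu=\chi_n+\mu'$ is a design, $\mu'\ge0$ and $\mu'(D\le2n^{-\epsilon/2})\le1/n$, then
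\[
R_s(\bar r_n,\mu)\ge(1-3\epsilon)\Lambda_nR_n^*(\mu).
\]
\end{lemma}

\paragraph{Proof of Theorem \ref{T1}.}
For Part 1, apply Lemma \ref{L3} with $\mu'$ a multiple of a normal law of large enough variance, and then let $\epsilon\to0$.

For Part 2, take $\epsilon_l\to0$ and $n_0=1$. Choose $n_1<n_2<\cdots$ so that Lemma \ref{L3} applies to $(\epsilon_l,n_l)$ and $n_l^{-\epsilon_l/2}\le4^{-l}/n_{l-1}$. Let $\mu$ be $\sum_{l\ge1}\chi_{n_l}$, completed to a probability by a multiple of the uniform law on $[x+1,x+2]$. Fix $l$. The uniform part and the terms of index less than $l$ give no mass to $\{D\le2n_l^{-\epsilon_l/2}\}$. The terms of index greater than $l$ have total mass at most $1/n_l$. Hence $R_s(\bar r_{n_l},\mu)\ge(1-3\epsilon_l)\Lambda_{n_l}R^*_{n_l}(\mu)$ for every $l$.

\paragraph{Proof of Part 1 of Theorem \ref{T4}.}
Assume (\ref{prof}). Let $\nu$ be Lebesgue measure on $[x-1/4,x+1/4]$. For each integer $g\ge0$, let $\mu_g$ have a density equal to $2^{-g}$ on this interval, and set $u_g=2^g\ell(2^g)$.

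Take a $C^\infty$ function $\psi$ with support in $[-1,1]$ and integral zero, equal to $1$ on $[-2^{-1/5},2^{-1/5}]$. There is $\theta_0>0$ such that $\theta_0d^2\psi((\cdot-x)/d)\in\cH_2$ for all $d\in\,]0,1]$. Define $A>0$ by $A^4=2C_*(1+\theta_0^{-2})$, and set
\[
d_g=A(u_g/n)^{1/5},\qquad\psi_g=\psi((\cdot-x)/d_g).
\]
Fix $G$. For large $n$ and all $g\le G$, we have $d_g\le1/4$ and $R_2(\bar r_n,\mu_g)\le2C_*d_g^4/A^4$. Part 1 of Lemma \ref{L2}, with $\theta=\theta_0d_g^2$, gives
\[
\sigma^2d_g^{-4}\le\cI_{\mu_g}(\psi_g)\le2^{-g}\cI_\nu(\psi_g).
\]
Since $d_{g+1}\ge2^{1/5}d_g$, the function $\psi_{g'}$ equals $1$ on the support of $\psi_g$ whenever $g'>g$. The $\psi_g$ are therefore orthogonal in $L^2(\nu)$, and $\|\psi_g\|_\nu^2=d_g\int\psi^2$. Part 2 of Lemma \ref{L2} yields
\[
n\ge\sum_{g=0}^G\frac{2^g\sigma^2}{d_g^5\int\psi^2}=\frac{n\sigma^2}{A^5\int\psi^2}\sum_{g=0}^G\frac1{\ell(2^g)}.
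\]
As $G$ is arbitrary, $\sum_g1/\ell(2^g)<\infty$. Since $\ell$ is monotone, this is equivalent to the convergence of the integral.

\subsection{Upper bounds for nested tunings}

For a nested tuning, let $\rho_m$ be the value of $r_k(x)$ at the end of block $m$. If $M$ blocks are complete at time $n$, then $\bar r_n(x)=M^{-1}\sum_{m\le M}\rho_m$. We call
\[
N_{J,i}=\frac{n_{J,i}}{c_JK(0)}\,\bE K\left(\frac{x-X}{h_{J,i}}\right)
\]
the \emph{strength} of a stage of level $i$ in epoch $J$. Set $T=|X-x|$.

\begin{lemma}[Noise and bias of a nested tuning]\label{L4}
Let (A2) hold, let $|r|\le L$ and $s>0$, and fix an integer $J_0\ge0$. Assume that $h_{J,i}\le\bar h$ and $h_{J,i}^{2s}\le2^{i-J}/c_J^2$ for all $J\ge J_0$ and $i\le J$. Assume also that, almost surely on $\{T\le\bar h\}$,
\[
|\bE(Y|T)-r(x)|\le bT^s,\qquad Var(Y|T)\le\tau^2 .
\]
Then $\rho_m-r(x)=U_m+B_m$ for $m\ge2^{J_0}$, where $U_m$ and $B_m$ satisfy the following.
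\begin{enumerate}
\item Let $\cM$ be a finite set of consecutive integers, all at least $2^{J_0}$. Let $P$ be a positive integer and let $\lambda>0$. If the stages of any $P$ consecutive blocks of $\cM$ have total strength at least $\lambda P$, then
\[
\Big\|\sum_{m\in\cM}U_m\Big\|_2^2\le\frac{2\tau^2|\cM|}{2c_{J_0}-1}\left(P+\frac1\lambda\right).
\]
(The condition is empty if $P>|\cM|$.)
\item Let $m$ belong to epoch $J\ge J_0$, and let $P\ge1$ be real. If $N_{J,i}\ge\sqrt{2^i/P}$ whenever $P\le2^i\le2^J$, then, for an absolute constant $C_1$,
\[
\|B_m\|_2\le\frac{C_1b}{c_J}\sqrt{\frac Pm}+(4L+\sigma)e^{-N_{J,J}/2}.
\]
\end{enumerate}
\end{lemma}

\paragraph{Proof of Theorem \ref{T2}.}
By Theorem \ref{T1}, only the upper bound is needed. All the $o(1)$ terms below are uniform in $\mu$ and in $r\in\cH_s$. Write
\[
R^*=R_n^*(\mu),\qquad J=\lfloor\log_2M\rfloor,\qquad J_0=\lfloor J/3\rfloor,\qquad c=c_J .
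\]
The first $M$ blocks contain $\sum_{i\le J}2^i\lfloor M/2^i\rfloor+O(Mc^2)=MJ+O(Mc^2)$ observations, and the next block contains $O(Mc^2)$. Therefore
\begin{equation}\label{eq}
n\sim MJ,\qquad c_{J_0}\sim c\sim(\ln\ln n)^2,\qquad \frac J{\log_2J}\sim\Lambda_n,\qquad\frac Jc=o(\Lambda_n).
\end{equation}
If $R^*>J^{-1/2}$, then (\ref{triv}) bounds the risk by $C\sqrt J\,R^*=o(\Lambda_n)R^*$. From now on we assume $R^*\le J^{-1/2}$.

\medskip\noindent\emph{Wide stages.}
Define $\varrho$ by $\varrho^{2s}=cR^*$. Then $\varrho\le1$ for large $n$, and Part 1 of Lemma \ref{L1} gives
\[
F(\varrho)\ge(1-o(1))\frac{\sigma^2}{nR^*}.
\]
In particular, $nR^*\ge\sigma^2/2$ for large $n$. Call a stage of an epoch $J'\le J$ \emph{wide} if its bandwidth $h$ satisfies $h^{2s}\ge c^2R^*$. For such a stage $\varrho/h\le c^{-1/(2s)}$, which tends to zero. Since $K$ is continuous at $0$ and $c_{J'}\le c$, every wide stage satisfies
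\begin{equation}\label{wide}
N_{J',i}\ge\alpha\,n_{J',i},\qquad\text{where }\alpha=(1-o(1))\frac{\sigma^2}{c\,nR^*}.
\end{equation}
Set $Q=c^4MR^*$. As $h_{J',i}^{2s}\ge2^i/(Mc^2)$, all stages of a level $i$ with $2^i\ge Q$ are wide. For large $n$, the stage of level $J'$ in epoch $J'$ is wide too, because $c^4R^*\le c^4J^{-1/2}\to0$.

We apply Lemma \ref{L4} with $\bar h=c_{J_0}^{-1/s}$, $b=L$, $\tau^2=\sigma^2+L^2/c_{J_0}^2$ and $\cM=\{2^{J_0},\ldots,M\}$. By (\ref{triv}), the blocks $m<2^{J_0}$ contribute $O(M^{-2/3})=o(\sqrt{R^*})$ to $\|\bar r_n(x)-r(x)\|_2$.

\medskip\noindent\emph{Bias.}
Take $P=1/\alpha\sim cJMR^*/\sigma^2$. For large $n$ we have $P\ge\max(1,Q)$, so (\ref{wide}) gives the hypothesis of Part 2 of the lemma. If $m\in\cM$ lies in epoch $J'$, then (\ref{wide}) also gives $N_{J',J'}\ge mc_{J'}^2/(2P)$. Using $e^{-N/2}\le N^{-1/2}$, we get $\|B_m\|_2\le Cc^{-1}\sqrt{P/m}$. Hence
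\[
\Big\|\frac1M\sum_{m\in\cM}B_m\Big\|_2^2\le\frac{CP}{c^2M}\le\frac{CJR^*}c=o(\Lambda_n)R^* .
\]

\medskip\noindent\emph{Noise when $Q\ge1$.}
Now let $P$ be the largest power of two not exceeding $JMR^*=QJ/c^4$. There are at least $\log_2(J/c^4)-1\sim\log_2J$ levels $i$ with $Q\le2^i\le P$. For each of them, any $P$ consecutive blocks of $\cM$ contain $P/2^i$ stages of level $i$. These stages are wide, and each has at least $2^i$ observations. So Part 1 of the lemma applies with $\lambda=(1-o(1))\alpha\log_2J$. With (\ref{eq}), it gives
\[
\Big\|\frac1M\sum_{m\in\cM}U_m\Big\|_2^2\le(1+o(1))\frac{\sigma^2}{cM}\left(JMR^*+\frac{c\,nR^*}{\sigma^2\log_2J}\right)=(1+o(1))\Lambda_nR^* .
\]

\medskip\noindent\emph{Noise when $Q<1$.}
The stages of level $0$ are then wide, so we may take $P=1$ and $\lambda=\alpha c_{J_0}^2$. Since $nR^*\ge\sigma^2/2$, the same squared norm is at most
\[
\frac C{cM}\left(1+\frac{nR^*}c\right)\le\frac{CJR^*}c=o(\Lambda_n)R^* .
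\]
In both cases, the triangle inequality gives $R_s(\bar r_n,\mu)\le(1+o(1))\Lambda_nR^*$.

\paragraph{Proof of Part 2 of Theorem \ref{T4}.}
For integers $g\ge0$, set $u_g=2^g\ell(2^g)$ and $j_g=\lceil\frac45\log_2u_g\rceil$. For $j\in\mathbb Z$, set
\[
w_j=4K(0)\sum_{g:\,j_g\le j}\frac{2^{-(j-j_g)/2}}{\ell(2^g)}.
\]
By assumption, $\sum_jw_j<\infty$. We use the nested tuning with
\[
c_J=1,\qquad h_{J,i}=\min\big(2^{(i-J)/4},2^{-J/10}\big),\qquad n_{J,i}=1+\big\lfloor2^iw_{i-\lceil J/5\rceil}\big\rfloor .
\]
Epoch $J$ has $2^{J-i}$ stages of level $i$, hence at most $2^J(2+\sum_jw_j)$ observations. It follows that $n\le CM$.

Let $\mu\in\mathcal D$ and $r\in\cH_2$. For almost all small $t$, Taylor's formula gives
\[
|\bE(Y|T=t)-r(x)|\le\frac{Lt^2}2+Lt\,\frac{|f(x+t)-f(x-t)|}{f(x+t)+f(x-t)}\le bt^2,
\]
where $b=L(1+|f'(x)|/f(x))$. Thus Lemma \ref{L4} applies with $s=2$, $\tau^2=\sigma^2+L^2$ and $\bar h=2^{-J_0/10}$, provided $J_0$ is large. Our choice of $J_0$ depends on $\mu$, but not on $r$ or $n$.

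Choose $g$ with $2^g\le1/f(x)<2^{g+1}$. Set $i_J=j_g+\lceil J/5\rceil$ and $P_J=2^{i_J}$. Enlarging $J_0$, we may assume that $\bE K((x-X)/h)\ge hf(x)/2$ for $h\le\bar h$. We may also assume that, for $J\ge J_0$, we have $i_J\le J$ and $h_{J,i_J}\ge2^{j_g/4-J/5}$. For $i_J\le i\le J$, we then get
\[
N_{J,i}\ge2^i\,\frac{4K(0)\,2^{-(i-i_J)/2}}{\ell(2^g)}\cdot\frac{2^{-g-1}\,2^{j_g/4-J/5}}{2K(0)}\ge2^{(i-i_J)/2}\,\frac{2^{5j_g/4}}{u_g}\ge\sqrt{2^i/P_J}.
\]
Let $\cM_J$ be the set of blocks $m\le M$ in epoch $J$. Both parts of Lemma \ref{L4} apply to $\cM_J$, with $P=P_J$ and $\lambda=1/P_J$. They give
\[
\Big\|\sum_{m\in\cM_J}(\rho_m-r(x))\Big\|_2\le(2\tau+C_1b)\sqrt{2^JP_J}+C2^J\exp\Big(-\tfrac12\sqrt{2^J/P_J}\Big).
\]
We have $2^JP_J\le2^{j_g+1}2^{6J/5}$, and the last term above is summable in $J$. Summing over the epochs, and using (\ref{triv}) for those before $J_0$, we obtain, uniformly in $r\in\cH_2$,
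\[
\|\bar r_n(x)-r(x)\|_2\le C(\tau+b)2^{j_g/2}M^{-2/5}+O(1/M).
\]
Since $2^{j_g}\le2u_g^{4/5}\le2[\ell(1/f(x))/f(x)]^{4/5}$ and $n\le CM$, this proves (\ref{prof}).

\subsection{Proof of Theorem \ref{T3}}

Set $t=n^{-1/6}$, $y=x+t^{1/s}$ and $z=x+1$. Let $Z_x$ and $Z_y$ be the numbers of observations located at $x$ and at $y$.

\paragraph{Lower bound in Part 1.}
Suppose first that $\kappa(y)\ge t^2\kappa(x)$, and take $\mu=t^2\delta_x+(1-t^2)\delta_y$. Part 2 of Lemma \ref{L1}, with $\varrho=0$, gives $R_n^*(\mu)\le Ct^4$. For large $n$, with probability at least $1/2$, we have $Z_x\le2nt^2$ and $Z_y\ge n/2$. The observations at $x$ then have total weight at most $4/5$ in $\tilde r_n(x)$. For $r=L(t-D)_+$, which vanishes at $y$, the risk is therefore at least $L^2t^2/50$.

Suppose now that $\kappa(y)<t^2\kappa(x)$. Let $\mu$ give mass $1/n$ to $x$, mass $t^4$ to $y$, and the rest to $z$. Lemma \ref{L1} gives $R_n^*(\mu)\le Ct^2$. The probability of the event $\{Z_x=1,\ Z_y\le2t^{-2}\}$ tends to $1/e$. On this event, if $w$ is the weight of the observation at $x$, the observations at $y$ have total weight at most $2w$. For $r=L(1-D)_+$, the conditional risk is then at least
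\[
L^2(1-3w)_+^2+\sigma^2w^2\ge\min(L^2/4,\sigma^2/36).
\]
In both cases, $\Delta(\tilde r_n)\ge C^{-1}t^{-2}=C^{-1}n^{1/3}$.

\paragraph{Upper bound in Part 1.}
Take $\kappa=\min(1,t^4/D^2)$ on $\{D\le t\}$, with $\kappa(x)=1$, and $\kappa=0$ elsewhere. Its nonzero values lie in $[t^2,1]$. Define $\varrho$ by $L^2\varrho^{2s}=2\pi^2R_n^*(\mu)$. If $\varrho^s>t$, the bound follows from (\ref{triv}).

Otherwise, Lemma \ref{L1} gives $1/(nF(\varrho))\le2R_n^*(\mu)/\sigma^2$. Let $Z$ count the observations in $[x-\varrho,x+\varrho]$, and set $S=\sum_j\kappa(X_j)$, so that $S\ge t^2Z$. On $\{Z\ge1\}$, the conditional variance is at most $\sigma^2/S\le\sigma^2/(t^2Z)$. The squared conditional bias is at most
\[
\frac{L^2}S\sum_j\kappa(X_j)D(X_j)^2\le L^2\min\left(t^2,\frac1{t^2S}\right).
\]
If $\varrho^s\ge t^2$, this is at most $L^2\varrho^{2s}/t^2$. If $\varrho^s<t^2$, then $S\ge Z$, and it is at most $L^2/(t^2Z)$. Using (\ref{triv}) on $\{Z=0\}$, and $\bE(Z+1)^{-1}\le1/(nF(\varrho))$, we bound the risk by
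\[
Ct^{-2}\big(\varrho^{2s}+\bE(Z+1)^{-1}\big)\le Cn^{1/3}R_n^*(\mu).
\]

\paragraph{Part 2.}
Set $\varrho=n^{-a/(1+2as)}$, $p=\varrho^{1/a}$ and $\mu=p\delta_{x+\varrho}+(1-p)\delta_z$. Then $np=\varrho^{-2s}$, so $R_n^*(\mu)\le C\varrho^{2s}$. Let $\psi=(1-D)_+$. Each term of $\cI_\mu(\psi)$ is at most $\|\psi\|_\mu^2\le p$, and the $j$th term vanishes unless $h_j\ge\varrho$. Hence $\cI_\mu(\psi)\le C_0^{1/a}$. Lemma \ref{L2}, with $\theta=L$, shows that $R_s(\bar r_n,\mu)$ is bounded away from zero, and the claim follows.

\section{Proof of Lemmas}

\subsection{Proof of Lemma \ref{L1}}

For Part 1, set $t=L\varrho^s$. For $|\theta|\le t$, the function $\theta(1-D/\varrho^s)_+$ belongs to $\cH_s$ and equals $\theta$ at $x$. In this Gaussian linear model, the Fisher information of the sample is at most $nF(\varrho)/\sigma^2$. The prior density $t^{-1}\cos^2(\pi\theta/(2t))$ on $[-t,t]$ vanishes at $\pm t$ and has Fisher information $\pi^2/t^2$. By the van Trees inequality (see Gill and Levit (1995)), the Bayes quadratic risk of any estimator of $\theta$ is at least the inverse of the sum of these two informations.

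For Part 2, let $Z$ count the observations in $[x-\varrho,x+\varrho]$. Estimate $r(x)$ by the mean of their responses, and by $0$ if $Z=0$. The risk is at most
\[
L^2\varrho^{2s}+\sigma^2\bE\big(Z^{-1}1_{Z\ge1}\big)+L^2e^{-np}.
\]
For $Z\ge1$, we have $Z^{-1}\le(Z+1)^{-1}+3[(Z+1)(Z+2)]^{-1}$. Since $Z$ is binomial, the right-hand side has expectation at most $(np)^{-1}+3(np)^{-2}$. It remains to note that $e^{-np}\le(np)^{-2}$.

\subsection{Proof of Lemma \ref{L2}}

Solving (\ref{rev}) gives $\bar r_n(x)=G_0+\sum_{j=1}^n\kappa_j(X_j)G_jY_j$, where $G_0$ is a bounded function of $X_1,\ldots,X_n$ and
\[
G_j=\frac{\gamma_j}{\sum_{k\le n}q_k}\sum_{k=j}^nq_k\prod_{l=j+1}^k\big(1-\gamma_l\kappa_l(X_l)\big).
\]
The key fact is that $G_j$ is independent of $X_j$. Set
\[
S=\sum_j\bE(G_j)\langle\kappa_j,\psi\rangle_\mu,\qquad V=\sum_j(\bE G_j)^2\|\kappa_j\|_\mu^2 .
\]
We average the risks at $r=\theta\psi$ and at $r=-\theta\psi$. The cross term involving $G_0$ cancels, and Jensen's inequality gives
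\begin{align*}
R_s(\bar r_n,\mu)&\ge\theta^2\,\bE\Big(1-\sum_j\kappa_j(X_j)G_j\psi(X_j)\Big)^2+\sigma^2\sum_j\bE\big(\kappa_j(X_j)^2G_j^2\big)\\
&\ge\theta^2(1-S)^2+\sigma^2V .
\end{align*}
By the Cauchy-Schwarz inequality, $|S|\le\sqrt{V\cI_\mu(\psi)}$. Applying it once more, we get
\[
1\le\Big(|1-S|+\sqrt{V\cI_\mu(\psi)}\Big)^2\le\big(\theta^2(1-S)^2+\sigma^2V\big)\big(\theta^{-2}+\cI_\mu(\psi)/\sigma^2\big).
\]
This proves Part 1. Part 2 is Bessel's inequality, applied to each nonzero $\kappa_j$ after normalization and summed over $j$.

\subsection{Proof of Lemma \ref{L3}}

Set $A=\ln\ln n$, $H=A\sqrt{\Lambda_n}$ and $I=\lfloor(1-2\epsilon)\Lambda_n\rfloor$. For $0\le i\le I$, set
\[
t_i=n^{-\epsilon/2}H^{-i},\qquad p_i=\frac{\sigma^2}{nAt_i^2}.
\]
We take $n$ so large that $A\ge2$ and $H\ge4$. We have $H^{2I}=n^{1-2\epsilon+o(1)}$ and $A^I=n^{o(1)}$. So, for large $n$ and all $i\le I$,
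\begin{equation}\label{par}
t_i/2\ge1/n,\qquad2p_iA^i\le n^{-\epsilon/2},\qquad np_i\ge\sigma^2n^\epsilon/A .
\end{equation}

\paragraph{An orthogonal system.}
Let $\nu_i$ be a probability with a $C^\infty$ density, carried by $\{t_i/2\le D\le t_i\}$. Set
\[
\nu=\sum_{i=0}^IA^{-i}\nu_i,\qquad\omega_i=\nu(D\le t_i)\le A^{-i}\frac A{A-1}.
\]
For $1\le i\le I$, let $\phi_i$ equal $1$ on $[0,t_i]$, $-A^{i-1}\omega_i$ on $[t_{i-1}/2,t_{i-1}]$ and $0$ on $[2t_{i-1},\infty[$, with linear interpolation in between. Then $|\phi_i|\le1$, and $\phi_i$ has Lipschitz constant at most $8/t_{i-1}$. Thus $\psi_i=\phi_i\circ D$ satisfies $\psi_i(x)=1$ and $\theta_i\psi_i\in\cH_s$, where $\theta_i=Lt_{i-1}/8$. Moreover, uniformly in $i$,
\[
\int\psi_i\,d\nu=0,\qquad\|\psi_i\|_\nu^2=\omega_i(1+A^{i-1}\omega_i)\le(1+o(1))A^{-i}.
\]
If $i<i'$, then $\psi_{i'}$ vanishes $\nu$-almost everywhere outside $\{D\le t_i\}$, and $\psi_i=1$ on this set. Hence $\psi_1,\ldots,\psi_I$ are orthogonal in $L^2(\nu)$.

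By Part 2 of Lemma \ref{L2}, some $i\in\{1,\ldots,I\}$ satisfies $\cI_\nu(\psi_i)\le(n/I)\|\psi_i\|_\nu^2$. The choice of $i$ involves only the kernels and bandwidths. Set $\chi_n=p_iA^i\nu$. By (\ref{par}), its mass and support are as required, and
\[
\cI_{\chi_n}(\psi_i)\le(1+o(1))\,np_i/I .
\]

\paragraph{Comparison of the risks.}
Let $\mu=\chi_n+\mu'$ be as in the statement. Then $\|\psi_i\|_{\mu'}^2\le1/n$, so that
\[
|\langle\kappa_j,\psi_i\rangle_\mu|\le|\langle\kappa_j,\psi_i\rangle_{\chi_n}|+n^{-1/2}\|\kappa_j\|_\mu .
\]
Since $\|\kappa_j\|_\mu\ge\|\kappa_j\|_{\chi_n}$, Minkowski's inequality gives $\sqrt{\cI_\mu(\psi_i)}\le\sqrt{\cI_{\chi_n}(\psi_i)}+1$. By (\ref{par}), $np_i/I\to\infty$, so $\cI_\mu(\psi_i)\le(1+o(1))np_i/I$. We also have
\[
\theta_i^{-2}=\frac{64\,np_i}{L^2\sigma^2A\Lambda_n}=o(np_i/I).
\]
Part 1 of Lemma \ref{L2} now yields
\[
R_s(\bar r_n,\mu)\ge(1-o(1))\,I\,\frac{\sigma^2}{np_i}.
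\]
On the other hand, $\mu(D\le t_i)\ge p_i$ and $t_i^2=\sigma^2/(Anp_i)$. Part 2 of Lemma \ref{L1} thus gives $R_n^*(\mu)\le(1+o(1))\sigma^2/(np_i)$. All the $o(1)$ terms are uniform in $\mu'$, and $I\sim(1-2\epsilon)\Lambda_n$, so the lemma follows.

\subsection{Proof of Lemma \ref{L4}}

Set $T_k=|X_k-x|$ and $\eta_k=\gamma_kh_k^{-1}K(T_k/h_k)$. The $\eta_k$ are independent, they vanish when $T_k>h_k$, and in epoch $J$ they lie in $[0,1/c_J]$. The strength of a stage is the sum of the $\bE\eta_k$ over that stage. For any finite set $\mathcal S$ of indices,
\begin{equation}\label{prod}
\bE\prod_{k\in\mathcal S}(1-\eta_k)^2\le\bE\prod_{k\in\mathcal S}(1-\eta_k)\le\exp\Big(-\sum_{k\in\mathcal S}\bE\eta_k\Big).
\end{equation}
Write $Y_k-r(x)=\beta_k+\xi_k$, where $\beta_k=\bE(Y_k|T_k)-r(x)$. Let $k_0$ be the number of observations before epoch $J_0$. Set $y_{k_0}=0$, $z_{k_0}=r_{k_0}(x)-r(x)$ and, for $k>k_0$,
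\[
y_k=(1-\eta_k)y_{k-1}+\eta_k\xi_k,\qquad z_k=(1-\eta_k)z_{k-1}+\eta_k\beta_k .
\]
Then $r_k(x)-r(x)=y_k+z_k$. We let $U_m$ and $B_m$ be the values of $y_k$ and $z_k$ at the end of block $m$.

\paragraph{Proof of Part 1.}
Let $\mathcal T$ be the $\sigma$-field generated by all the $T_k$. Given $\mathcal T$, the $\xi_k$ are independent and centred. For $k>k_0$, their conditional variance is at most $\tau^2$ whenever $\eta_k\ne0$.

Set $V=\tau^2/(2c_{J_0}-1)$. For $0\le\eta\le1/c_{J_0}$ we have $(1-\eta)^2V+\eta^2\tau^2\le V$. By induction, $\bE(y_k^2|\mathcal T)\le V$ for all $k\ge k_0$. For $m\le m'$ in $\cM$,
\[
\bE(U_mU_{m'}|\mathcal T)=\bE(U_m^2|\mathcal T)\prod_k(1-\eta_k),
\]
where $k$ runs over the blocks $m+1,\ldots,m'$. So (\ref{prod}) gives $\bE(U_mU_{m'})\le V\exp(-\lambda P\lfloor(m'-m)/P\rfloor)$. Summing over $m$ and $m'$, we obtain
\[
\Big\|\sum_{m\in\cM}U_m\Big\|_2^2\le\frac{2V|\cM|P}{1-e^{-\lambda P}}\le2V|\cM|\left(P+\frac1\lambda\right).
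\]

\paragraph{Proof of Part 2.}
For $0\le i\le J$, set $m_i=2^i\lfloor m/2^i\rfloor$. Block $m_i$ belongs to epoch $J$ and contains a stage of level $i$, which we call $\mathcal S_i$. The stages $\mathcal S_J,\ldots,\mathcal S_0$ occur in this order. The first one opens epoch $J$, and the last one closes block $m$.

No integer in $]m_i,m]$ is divisible by $2^i$. So, from the start of $\mathcal S_i$ to the end of block $m$, all levels are at most $i$. For the indices $k$ in this range with $\eta_k\ne0$, we therefore have
\[
|\beta_k|\le b\,2^{(i-J)/2}/c_J .
\]
Let $\zeta$ be the value of $z_k$ just before epoch $J$. Since $|\beta_k|\le2L$, we have $|\zeta|\le|z_{k_0}|+2L$. By (\ref{triv}), $\|\zeta\|_2\le4L+\sigma$.

Now $B_m$ is a convex combination of $\zeta$ and of those $\beta_k$ of epoch $J$, up to the end of block $m$, for which $\eta_k\ne0$. The terms that precede $\mathcal S_i$ have total weight at most $\Pi_i=\prod_{k\in\mathcal S_i}(1-\eta_k)$. Grouping the terms that lie between the starts of $\mathcal S_{i+1}$ and of $\mathcal S_i$, we get
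\[
|B_m|\le\frac{b\,2^{-J/2}}{c_J}\Big(1+\sum_{i=0}^{J-1}2^{(i+1)/2}\Pi_i\Big)+|\zeta|\,\Pi_J .
\]
By (\ref{prod}), $\|\Pi_i\|_2\le e^{-N_{J,i}/2}$. The $L^2$ norm of the factor in parentheses is thus at most
\[
1+\sum_{i\ge0:\,2^i<P}2^{(i+1)/2}+\sum_{i:\,2^i\ge P}2^{(i+1)/2}\exp\Big(-\tfrac12\sqrt{2^i/P}\Big),
\]
which is bounded by an absolute constant times $\sqrt P$. Finally, $2^{-J}\le2/m$, and $\zeta$ is independent of $\Pi_J$. This proves Part 2.

\end{document}
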